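# Computational Differential Privacy Can Improve $L_p$ Error on Tables of Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groce, Katz, and Yerukhimovich (TCC 2011) showed that computational differential privacy gives no advantage for queries with values in $\mathbb{R}^n$ under $L_p$ error, when $n$ is constant. The separations found later by Bun et al. and by Ghazi et al. use utilities that verify a cryptographic proof.

We show that in higher dimension the theorem of Groce et al. fails for $L_p$ error itself, even if the statistically private mechanism has unlimited running time. Our databases are tables of counts: an individual changes the entries of one row by at most 1 each, and a mechanism sees only the table. Assume one-way functions and non-interactive witness-indistinguishable proofs. For all constants $0<\epsilon\le\epsilon'$ we construct a query with values in $[-1,1]^n$ that an efficient $\epsilon$-IND-CDP mechanism answers to within $n^{-\Omega(1)}$ in every coordinate. Every $(\epsilon',\mathsf{negl})$-differentially private mechanism has constant average error per coordinate on some table. Under subexponential versions of the assumptions, $n$ can be polylogarithmic in the security parameter.

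## 1 Introduction

Differential privacy [5] protects individuals against every observer. Its computational relaxations [14] protect them only against efficient observers. When a single server holds the data, it has been hard to find anything that the relaxation buys.

Groce, Katz, and Yerukhimovich [10] gave two reasons. Black-box use of standard primitives does not help. Moreover, for a query in constant dimension with polynomially bounded $L_p$ error, adding a little noise turns a computationally private mechanism into a statistically private one. Bun, Chen, and Vadhan [2] extended the second result to suitable metrics of logarithmic doubling dimension.

Two separations are known for other utilities. Bun et al. [2] gave a task that has an efficient computationally private solution but no *efficient* statistically private one. Ghazi, Ilango, Kamath, Kumar, and Manurangsi [9] ruled out inefficient solutions as well. They assume a form of differing-inputs obfuscation, keyless collision-resistant hashing, and non-interactive witness-indistinguishable proofs (NIWIs). In both works an output is useful only if it contains a valid proof.

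It is not clear that distance from a correct answer can play this role. Such a loss verifies nothing, and the mechanism knows the answer. The loss is also convex, so averaging many runs can erase cryptographic structure without harming accuracy. One might therefore expect the theorem of [10] to hold in every dimension once running time is ignored. We show that it does not.

### 1.1 Summary of Our Results

Our databases are integer tables. One may think of a row as a group of people, and of its entries as counts of their attributes. Adding a person changes the entries of one row by at most 1 each.

Assume one-way functions and NIWIs, and fix constants $0<\epsilon\le\epsilon'$. Theorem 1 gives a constant $c>0$ and a query $q$, defined on all tables of a given shape and with values in $[-1,1]^n$, such that:

1. An efficient $\epsilon$-IND-CDP mechanism has $L_\infty$ error at most $n^{-c}$ on every table, except with negligible probability.
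2. Every $(\epsilon',\mathsf{negl})$-DP mechanism, *regardless of its running time*, has expected $L_1$ error at least $n/5$ on some table.

So for every $p\in[1,\infty]$, statistical privacy does at most a constant factor better than always answering 0, while computational privacy does polynomially better. With subexponential assumptions this happens in dimension $\mathrm{polylog}(k)$, where $k$ is the security parameter. The conversion of [2] reaches dimension $O(\log k)$.

Groce et al. also argue [10, Section 1.1] that an efficiently computable utility cannot be improved. This is correct for the simulation-based definition. Ghazi et al. showed, under their assumptions, that it fails for IND-CDP. Our example shows that it fails for the very utilities studied in [10].

**Relation to earlier techniques.** Like [9], we use a NIWI to certify a hidden property of the output. The two-witness hybrid goes back to Feige and Shamir [8]. Our main step forces a mechanism that merely outputs a vector to exhibit such a certified string. It combines correlation arguments in the style of fingerprinting [3, 7], the cost of private selection [19], and local assignments as in [17] and in hardness proofs for sparse solutions of linear systems [1]. The NIWI refers to the code of a pseudorandom generator, so the black-box barrier of [10] does not apply.

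**Limitations of our results.** The lower bound is for mechanisms that see the table and not the individual records behind it. It transfers to the change-one-entry adjacency of [10] on a restricted set of databases (Corollary 1). We do not prove it for unrestricted lists of records, and we leave that case open.

The query is artificial. It is defined through an expectation, which randomized polynomial time can approximate to any inverse polynomial. The exponent $c$ is small and depends on $\epsilon$ and $\epsilon'$.

## 2 (Computational) Differential Privacy for Tables

Throughout, "negligible" means negligible in $k$, and $k$ is sufficiently large.

**Definition 1** *A* table *is an integer matrix of a given shape with entries in a given range $[-T,T]$. Two tables are* adjacent *if they agree outside one row and differ by at most 1 in each entry of that row.*

**Definition 2** *A mechanism $F$ is $(\epsilon,\delta)$-DP if $\Pr[F(D)\in E]\le e^\epsilon\Pr[F(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$.*

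**Definition 3** *A family $\{f_k\}$ is $\epsilon$-IND-CDP if, for all polynomial-size circuits $\mathcal A_k$ and adjacent $D_k,D_k'$,*
$$\Pr[\mathcal A_k(f_k(D_k))=1]\le e^\epsilon\Pr[\mathcal A_k(f_k(D'_k))=1]+\mathsf{negl}(k).$$

As in [10], the *average $(p,v)$-error* of $F$ on $D$ is $\mathbf E\|F(D)-q(D)\|_p^v$.

Let $\lambda=\lambda(k)$ be an efficiently computable integer with $\log^2k\le\lambda\le k$.

**Assumption 1** *The following exist, run in time $\mathsf{poly}(\lambda)$, and allow only negligible advantage to circuits of size $\mathsf{poly}(k)$.*

1. *Pseudorandom generators with $\lambda$-bit seeds and any output length polynomial in $\lambda$.*
2. *NIWIs for NP statements of length $\mathsf{poly}(\lambda)$. These are one-message proofs without setup, with a deterministic verifier and perfect completeness and soundness. Proofs made from two witnesses for the same statement are indistinguishable.*

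For $\lambda=k$ this amounts to one-way functions [12] and NIWIs, with non-uniform security. NIWIs follow, for example, from the decisional linear assumption in suitable bilinear groups [11]. Subexponential security allows $\lambda=\mathrm{polylog}(k)$.

We use four standard facts.

- *Group privacy* [6]. For inputs joined by $g$ adjacent steps, $(\epsilon,\delta)$-DP gives the same inequality with parameters $(g\epsilon,\,ge^{g\epsilon}\delta)$.
- *Exponential mechanism* [13]. If scores change by at most 1 between adjacent inputs, then choosing an option with probability proportional to $e^{\epsilon\cdot\mathrm{score}/2}$ is $(\epsilon,0)$-DP.
- *Gaussian mechanism* [6]. Adding Gaussian noise whose standard deviation is at least $\lambda$ times the $L_2$ sensitivity is $(\epsilon,e^{-\Omega(\lambda^2)})$-DP for constant $\epsilon$.
- *Gaussian matrices* [4]. A standard Gaussian $n\times r$ matrix with $r\le n$ has operator norm at most $3\sqrt n$, except with probability $e^{-n/2}$.

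We also need a simple form of the max-information bound of Rogers et al. [16].

**Lemma 1** *Let $B=(B_1,\dots,B_b)$ have independent, finitely supported components. Let $Y$ be the finite-valued output of a mechanism that is $(\epsilon,\delta)$-DP with respect to changing one component. If $B'$ is an independent copy of $B$, then for every set $E$,*
$$\Pr[(B,Y)\in E]\le(2e^\epsilon)^b\Pr[(B',Y)\in E]+2b\delta.$$

*Proof.* Fix $B_1,\dots,B_i$. Let $P_i$ be the law of $Y$ given these values, and $P_{i-1}$ its law given the first $i-1$. Averaging the privacy inequality gives $P_i(R)\le e^\epsilon P_{i-1}(R)+\delta$ for every set $R$.

For $R=\{y:P_i(y)>2e^\epsilon P_{i-1}(y)\}$ this yields $P_i(R)\le P_i(R)/2+\delta$, so $P_i(R)\le2\delta$. Hence $P_b(Y)\le(2e^\epsilon)^bP_0(Y)$ except with probability $2b\delta$. Summing over the pairs in $E$ that satisfy this inequality proves the lemma. ∎

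## 3 A Separation for Certified Outputs

We first treat an auxiliary problem in which outputs are required to carry a proof. Section 4 removes that requirement.

Fix constants $0<\epsilon\le\epsilon'$. By decreasing $\epsilon$ we may assume that $1/\epsilon$ is an integer. Constants hidden by $O(\cdot)$ may depend on $\epsilon$ and $\epsilon'$. Set
$$\ell=\lceil\log_2\lambda\rceil,\qquad K=2^{8\ell},\qquad d=K^4\lambda,\qquad\rho=\frac{\epsilon}{4K},$$
and let $G:\{0,1\}^\lambda\to[K]^d$ be a pseudorandom generator. In this section inputs are words $x\in[K]^d$, and adjacent words differ in one symbol.

Call $z=(z^1,z^2,\pi)$ *valid* if $z^1,z^2\in[K]^d$ and $\pi$ is an accepting NIWI, of a fixed length, for the statement

> at least one of $z^1,z^2$ differs from some $G(r)$ in at most $2\rho d$ positions.

Fix a default valid string, for instance one with $z^1=z^2=G(0)$. For $z'\in[K]^d$ define
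$$S(x,z')=\frac Kd\,\bigl|\{i:z'_i=x_i\}\bigr|-1,\qquad U(x,z)=S(x,z^1)\,S(x,z^2).$$
Then $|U|\le K^2$. Put $\bar U=\rho^2(K-1)^2=\Theta(1)$.

The algorithm $\mathsf{Samp}(x)$ generates $z^1$ and $z^2$ independently. Each starts as $G(r)$ for a fresh seed $r$, and each position $i$ is independently overwritten by $x_i$ with probability $\rho$. The proof uses the seed of $z^1$. If more than $2\rho d$ positions of either word are overwritten, $\mathsf{Samp}$ returns the default string.

**Lemma 2** *$\mathsf{Samp}$ always outputs a valid string and is $\epsilon$-IND-CDP. For every $x$, $\mathbf E\,U(x,\mathsf{Samp}(x))=\bar U\pm\mathsf{negl}(k)$.*

*Proof.* Validity follows from completeness. The default is used with negligible probability, and we ignore it.

If $G(r)$ is replaced by a uniform word, overwriting is randomized response. Its likelihood ratio on adjacent inputs is at most $1+\rho K/(1-\rho)\le e^{\epsilon/2}$, and $\mathbf ES=\rho(K-1)$. The claim about $U$ follows from pseudorandomness and the independence of the two words.

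Let $x,x'$ be adjacent. The seed of $z^2$ is not used by the prover. We may therefore replace its generator output by a uniform word, change $x$ to $x'$ in $z^2$ at a cost of $e^{\epsilon/2}$, and restore the generator. Next, switch the proof to the seed of $z^2$, treat $z^1$ in the same way, and switch the proof back. Each computational step costs a negligible additive term. ∎

A statistically private mechanism cannot obtain comparable values of $U$ from valid strings.

**Lemma 3** *Let $\epsilon_1$ be a constant and $\delta_1\le d^{-4}$. Suppose an $(\epsilon_1,\delta_1)$-DP mechanism always outputs a valid string $z$. For uniform $x$, we have $\mathbf E\,U(x,z)^2=O(K^{-2})$.*

*Proof.* We begin by counting correct guesses, as in privacy auditing [18]. Suppose a function of $z$ selects at most $m$ positions and guesses $x_i$ at each. Let $Y$ be the number of correct guesses.

Apply Lemma 1 to four distinct symbols, with the others fixed. The probability that all four are selected and correct is at most
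$$(2e^{\epsilon_1}/K)^4\Pr[\text{all four are selected}]+8\delta_1.$$
Summing over ordered quadruples gives
$$\mathbf E[Y(Y-1)(Y-2)(Y-3)]\le(2e^{\epsilon_1}m/K)^4+8.$$
Therefore
$$(\mathbf EY^4)^{1/4}=O(1+m/K).\tag{1}$$

By soundness we can choose, as functions of $z$, a word $z^\circ\in\{z^1,z^2\}$ and a seed $r$ such that $z^\circ$ and $G(r)$ differ in at most $2\rho d$ positions. Apply (1) on these positions twice, once with the guesses $z^\circ$ and once with the guesses $G(r)$. The fourth moment of $S(x,z^\circ)-S(x,G(r))$ is then $O((K/d+\rho)^4)=O(K^{-4})$.

By Hoeffding's inequality and a union bound, $|S(x,G(r))|\le1/K$ holds for all seeds simultaneously, except with probability $2^{\lambda+1}e^{-2\lambda}$. Hence $\mathbf E\,S(x,z^\circ)^4=O(K^{-4})$.

For the other word, (1) with $m=d$ shows that $S$ has fourth moment $O(1)$. The Cauchy–Schwarz inequality completes the proof. ∎

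## 4 A Separation for $L_p$ Error

We describe the idea before giving the construction. On the hard tables, the correct answer is close to a hidden Gaussian vector $\eta$, truncated to $[-1,1]^n$. A table has $N$ blocks. Each block stores a word $x$, and one vector for each assignment to a few bits of $z$. Adding the vectors that agree with a valid $z$ gives
$$\theta\,U(x,z)\,\eta+\text{noise of constant variance}.$$
We take $\theta=\sqrt{K/N}$. Running $\mathsf{Samp}$ in every block and summing then gives a signal-to-noise ratio of about $\sqrt K$.

An arbitrary mechanism need not work this way. However, because the stored vectors are Gaussian, its output behaves like a linear combination of them, and we can measure the weights. Large masks force the weights to be locally consistent.

To prevent averaging over many strings, each vector also has pads that must be removed. Removing them requires solving private selection problems, and the privacy budget allows this for only a constant number of assignments to each set of bits. Weights that are both consistent and sparse come from a constant number of valid strings. Lemma 3 applies to these strings, and the signal-to-noise ratio falls to about $1/\sqrt K$.

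### 4.1 Statement and Proof of the Main Result

**Theorem 1** *Suppose Assumption 1 holds, and fix constants $0<\epsilon\le\epsilon'$. There are a constant $C$, a dimension $n=\mathsf{poly}(\lambda)$, and queries $q_k$ from tables of size $\mathsf{poly}(\lambda)$ to $[-1,1]^n$ with the following properties, for adjacency as in Definition 1.*

1. *There is a polynomial-time $\epsilon$-IND-CDP mechanism $\{f_k\}$ such that, on every table $D$, $\|f_k(D)-q_k(D)\|_\infty\le1/\lambda$ except with negligible probability.*
2. *For all large $k$ and every $(\epsilon',k^{-C})$-DP mechanism $F$, some table $D$ has $\mathbf E\|F(D)-q_k(D)\|_1\ge n/5$.*

*Consequently, for fixed $p\in[1,\infty]$ and $v\ge1$, the worst-case average $(p,v)$-error is at most $(2n^{1/p}/\lambda)^v$ for $f_k$ and at least $(n^{1/p}/5)^v$ for $F$.*

The last sentence follows from the two items by the inequalities of Hölder and Jensen. We now prove the items.

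**Local assignments.** Let $M=\lceil160\epsilon'/\epsilon\rceil+8$. Write $z$ in bits, using an indicator variable $[s,i,b]$ for each event $z^s_i=b$. Encode these bits with an efficient binary code of length $L=\mathsf{poly}(\lambda)$ in which distinct codewords, viewed as $\pm1$ vectors, have inner product at most $L/(2M)$ in absolute value [15].

Take a circuit that checks validity and computes the codeword, and introduce one variable per gate. This gives a 3-CNF formula $\Psi$ of size $\mathsf{poly}(\lambda)$ whose satisfying assignments $\omega(z)$ are in bijection with the valid strings $z$. We call the $L$ variables holding the codeword *code variables*.

A *view* is a set $J$ of at most $3M$ variables. A *pattern* is a pair $(J,a)$, where $a\in\{0,1\}^J$ violates no clause contained in $J$. A *weighting* $w$ assigns a real number to each pattern, and is taken to be 0 on other pairs. For views $J'\subseteq J$ and $a'\in\{0,1\}^{J'}$, define the *defect*
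$$\partial(w)=\sum_{a:\ a|_{J'}=a'}w(J,a)-w(J',a').$$
We write $\partial(J,a)$ for the coefficient of $w(J,a)$ in a defect $\partial$. If $w$ is the indicator of the restrictions of one satisfying assignment, then all defects vanish.

**Lemma 4** *Suppose all defects of $w$ are at most $\tau>0$ in absolute value, and each view has fewer than $M$ patterns with $|w(J,a)|>\tau$. Then there are $m<M$ distinct valid strings $z_1,\dots,z_m$ and reals $\nu_1,\dots,\nu_m$ such that, whenever $|J|\le3$,*
$$\Bigl|w(J,a)-\sum_{s:\ \omega(z_s)|_J=a}\nu_s\Bigr|=O(\tau).$$

The proof is in Appendix A.

The function $U$ is a sum over patterns on two variables. If $J=\{[1,i,x_i],[2,i',x_{i'}]\}$ for some $i,i'$, put
$$\varphi_x(J,a)=(Ka_1-1)(Ka_2-1)/d^2,$$
and put $\varphi_x=0$ on all other views. Then $|\varphi_x|\le1/2$, and
$$\sum_J\varphi_x(J,\omega(z)|_J)=U(x,z),\qquad\sum_{J,a}|\varphi_x(J,a)|\le K^2.\tag{2}$$

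**The tables.** Set $Q=\lceil\log_2k\rceil$, $I=2^{5\ell}$ and $g=20Q/\epsilon$. An *item* is a tuple $e=(J,a,t,i)$, where $(J,a)$ is a pattern, $t\in[Q]$ and $i\in[I]$.

Choose an integer $\Lambda=\mathsf{poly}(\lambda)$ that is at least $K^3I\lambda$, and at least the total number of code variables, defects, triples $(J,a,t)$ and items. Put
$$N=\Lambda^8,\qquad n=\Lambda^{12},\qquad\theta=\sqrt{K/N},\qquad u=\theta\lambda.$$

Table entries lie in $[-n,n]$. A table consists of $N$ blocks, each with the following rows. Short rows are padded with entries that are ignored.

- There are $d$ *symbol rows*. The $i$th determines $x_i\in[K]$, according to which of its first $8\ell$ entries are positive.
- There is one *open row*, with $n$ entries for each pattern. Multiplied by $u$, these form a vector $A_{J,a}\in\mathbb R^n$.
- There is one *locked row* for each view $J$, with a segment for each item $e=(J,a,t,i)$. Reading positive entries as 1 and other entries as 0 gives the bits of a vector $B_e\in\mathbb R^n$, in signed fixed-point notation with $\lambda$ bits on each side of the point.

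The *strength* of an item is the smallest absolute value in its segment, capped at $g\ell$. Between adjacent tables each strength changes by at most 1. An item of strength at least 2 has the same vector $B_e$ in every adjacent table.

**The mechanism and the query.** In block $j$, the mechanism does the following with fresh randomness.

1. It reads $x$ and samples $z\leftarrow\mathsf{Samp}(x)$.
2. For each view $J$, with $a=\omega(z)|_J$, it runs the exponential mechanism. The options are the tuples $(i_1,\dots,i_Q)\in[I]^Q$ and a symbol $\bot$. The score of a tuple is the least strength among the items $(J,a,t,i_t)$. The score of $\bot$ is $g\ell/2$.
3. If any view returns $\bot$, it sets $Y_j=0$. Otherwise it adds the vectors $A_{J,\omega(z)|_J}$ over all views and the vectors $B_e$ over all selected items. It truncates each coordinate to $[-\lambda,\lambda]$ to obtain $Y_j$.

Let $\mathsf{clip}$ denote coordinatewise truncation to $[-1,1]$, and let $R$ be a standard Gaussian vector. Define
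$$W=\frac{\sum_jY_j}{\theta N\bar U},\qquad f_k(D)=\mathsf{clip}\Bigl(W+\frac{\sqrt N\,R}{\theta N\bar U}\Bigr),\qquad q_k(D)=\mathsf{clip}(\mathbf E[W\mid D]).$$

Step 2 is efficient, because the number of tuples with a given prefix and score at least a given value is a product of at most $Q$ counts. With its output rounded to $k$ bits, $f_k$ can be implemented in polynomial time up to negligible statistical distance. We ignore these negligible effects.

**Accuracy.** On a fixed table the $Y_j$ are independent and bounded by $\lambda$. By Hoeffding's inequality and the Gaussian tail bound, except with negligible probability,
$$\|f_k(D)-q_k(D)\|_\infty\le\frac{2\lambda^2\sqrt N}{\theta N\bar U}=O\Bigl(\frac{\lambda^2}{\sqrt K}\Bigr)=O(\lambda^{-2}).$$

**Privacy.** We consider the three kinds of row in which adjacent tables can differ.

If they differ in a symbol row, the output is the same efficient randomized function of one run of $\mathsf{Samp}$. Lemma 2 applies.

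If they differ in an open row, fix all choices in steps 1 and 2. Then $\sum_jY_j$ changes by at most $\Lambda u\sqrt n$ in $L_2$ norm. Since
$$\frac{\Lambda u\sqrt n}{\sqrt N}=\frac{\lambda\sqrt K}{\Lambda}\le\frac1\lambda,$$
the Gaussian noise gives $(\epsilon,\mathsf{negl})$-DP.

If they differ in a locked row, only one selection is affected, and it is $\epsilon$-DP. The option $\bot$ has weight $e^{5Q\ell}$, and there are $2^{5Q\ell}$ tuples. So on every table, a tuple of score at most 1 is selected with probability $O(e^{-Q\ell})$, which is negligible. Every other option leads to the same computation on both tables.

This proves item 1.

**The hard distribution.** Draw a standard Gaussian vector $\eta\in\mathbb R^n$, shared by all blocks. Independently for each block, draw:

- a uniform word $x$;
- standard Gaussian vectors $\gamma_h,\ \mu_\partial,\ P_{J,a,t},\ \xi_e\in\mathbb R^n$, one for each code variable, defect, triple and item, respectively;
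- $4\ell$ fair *coins* for each item $e$, of which $c_e$ are heads.

Define
$$A^*_{J,a}=\theta\varphi_x(J,a)\,\eta+\gamma_{J,a}+\sqrt n\Bigl(\sum_\partial\partial(J,a)\,\mu_\partial-\sum_{t=1}^QP_{J,a,t}\Bigr),$$
$$B^*_{e}=\sqrt n\,P_{J,a,t}+\xi_e/\Lambda\qquad\text{for }e=(J,a,t,i).$$
Here $\gamma_{J,a}=(-1)^a\gamma_h/\sqrt L$ if $J=\{h\}$ for a code variable $h$, and $\gamma_{J,a}=0$ otherwise.

The symbol rows store $x$ using entries 0 and 1. A coordinate $\alpha$ of $A^*_{J,a}$ is stored in the open row as $\lfloor\alpha/u+\sigma\rfloor$, truncated to $[-n,n]$, where $\sigma\in[0,1)$ is an independent uniform *offset*.

The segment of an item $e$ stores the fixed-point representation of $B^*_e$, truncated on overflow. The bits are written as signs, and every entry has absolute value $g\max(0,c_e-3\ell)$. Call $e$ *alive* if $c_e>3\ell$. The segment of any other item is zero. Items are alive independently, each with probability at most $e^{-\ell/2}$.

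**Lemma 5** *Under this distribution, $\mathbf E\|q_k(D)-\mathsf{clip}(\eta)\|_1=o(n)$.*

*Proof.* A triple $(J,a,t)$ has no item of strength $g\ell$ with probability $(1-2^{-4\ell})^I\le e^{-\lambda}$. If every triple has one, each selection has an option of weight $e^{10Q\ell}$. Thus, except with negligible probability, no selection returns $\bot$ and all selected items are alive. The choices in steps 1 and 2 are independent of the Gaussian vectors and the offsets.

In the sum of step 3 the pads $P_{J,a,t}$ cancel. The masks $\mu_\partial$ cancel because all defects vanish. By (2), apart from negligible errors and events,
$$Y_j=\theta U_j\eta+E_j,$$
where $U_j$ is the value of $U(x,z)$ in block $j$.

The vector $E_j$ has three parts. They are a signed sum of the $\gamma_h/\sqrt L$, at most $\Lambda$ terms $\xi_e/\Lambda$, and unbiased rounding errors of total size at most $\Lambda u\le1$ per coordinate. So its coordinates have mean 0 and variance at most 3, and are uncorrelated across blocks. Since $\theta K^2\le1$, Gaussian tail bounds show that truncation, in the table or in step 3, occurs with negligible probability.

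The $U_j$ are independent, bounded by $K^2$, and have mean $\bar U\pm\mathsf{negl}(k)$. Hence, for each coordinate $i$,
$$\mathbf E|W_i-\eta_i|=O\Bigl(\frac{K^2}{\sqrt N}+\frac1{\theta\sqrt N}\Bigr)+\mathsf{negl}(k)=o(1).$$
Given $D$, the vector $W$ is independent of $\eta$. The lemma follows from Jensen's inequality and the fact that $\mathsf{clip}$ is 1-Lipschitz. ∎

**Lemma 6** *There is a constant $C$ for which the following holds. If $y\in[-1,1]^n$ is the output on $D$ of an $(\epsilon',\delta)$-DP mechanism with $\delta\le k^{-C}$, then $\mathbf E\langle y,\eta\rangle\le o(n)$, uniformly over all such mechanisms.*

*Proof.* We extract weights from $y$, show that they are sparse, and then apply Lemma 3.

*Step 1: extracting weights.* Let $\Gamma$ be the matrix whose columns are all the Gaussian vectors drawn for the table. It has $r\le1+N\Lambda\le n$ columns. Each $A^*_{J,a}$ and each $B^*_e$ is $\Gamma$ times a coefficient vector in $\mathbb R^r$.

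Condition on the words, coins and offsets. Let $V$ be the span of the coefficient vectors of all $A^*_{J,a}$ and of the $B_e^*$ with $e$ alive. Let $\Pi$ be the orthogonal projection onto $V$. The table depends on $\Gamma$ only through $\Gamma\Pi$, which is independent of $\Gamma(\mathrm{Id}-\Pi)$.

Put $\hat b=\Gamma^{\mathsf T}y/n$ and $b=\Pi\hat b$. Given $y$, each coordinate of $\hat b-b$ is a centered Gaussian of variance at most $\|y\|_2^2/n^2\le1/n$. Also $\|b\|_2\le\|\hat b\|_2\le\|\Gamma\|/\sqrt n$. Therefore, except with negligible probability,
$$\|\hat b-b\|_\infty\le\lambda/\sqrt n,\qquad\|b\|_2\le3,\qquad\|\eta\|_\infty\le\lambda.\tag{3}$$

Express $b$ in terms of the vectors spanning $V$. In block $j$, let $w^j(J,a)$ be the weight of $A^*_{J,a}$ and $w^j_e$ the weight of $B^*_e$. Set $w_e^j=0$ if $e$ is not alive. We drop $j$ when discussing one block. Indexing the coordinates of $b$ by the columns of $\Gamma$, we have
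$$b[\xi_e]=\frac{w_e}{\Lambda},\qquad b[\mu_\partial]=\sqrt n\,\partial(w),\qquad b[P_{J,a,t}]=\sqrt n\Bigl(\sum_iw_{(J,a,t,i)}-w(J,a)\Bigr),\tag{4}$$
$$b[\gamma_h]=\frac{w(\{h\},0)-w(\{h\},1)}{\sqrt L},\qquad b[\eta]=\theta\sum_j\sum_{J,a}\varphi_{x^j}(J,a)\,w^j(J,a).\tag{5}$$

To use privacy we need estimates that depend only on $y$ and $\Gamma$. Define
$$\hat w_e=\Lambda\,\hat b[\xi_e],\qquad\hat w(J,a)=\sum_i\hat w_{(J,a,1,i)},$$
and put $\zeta=\Lambda\lambda/\sqrt n$ and $\tau=2^{3M+3}I\zeta$.

When (3) holds, (4) gives $|\hat w_e-w_e|\le\zeta$ and $|\partial(w)|\le\zeta$, and for every $t$,
$$\Bigl|\sum_i\hat w_{(J,a,t,i)}-w(J,a)\Bigr|\le2I\zeta.\tag{6}$$
In particular, $\hat w$ is within $2I\zeta$ of $w$, and all its defects are at most $\tau$.

*Step 2: sparsity.* Call $e$ *heavy* if $|\hat w_e|>\zeta$. Under (3), every heavy item is alive. If $|\hat w(J,a)|>\tau$, then (6) gives a heavy item $(J,a,t,i)$ for each $t\in[Q]$. So a view with $M$ such patterns has at least $MQ$ heavy items in its locked row.

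Fix a locked row, and condition on all the randomness of the table except that row's coins. Split these coins into $4\ell$ groups, each containing one coin per item. Changing one group changes each entry of the row by at most $g$ and affects no other row. Thus $y$ is $(g\epsilon',ge^{g\epsilon'}\delta)$-DP with respect to the groups.

Apply Lemma 1 to the set of heavy items. The probability that there are at least $MQ$ of them, and that the first $MQ$ are all alive, is at most
$$(2e^{g\epsilon'})^{4\ell}e^{-MQ\ell/2}+8\ell ge^{g\epsilon'}\delta\ \le\ e^{-Q\ell}+\delta\cdot\mathsf{poly}(k).$$
Here we used $4g\epsilon'=80Q\epsilon'/\epsilon\le(M/2-4)Q$ and $g=O(\log k)$.

Let $\mathsf{Good}$ be the event that (3) holds and that $\hat w^j$ satisfies the hypotheses of Lemma 4 in every block. There are polynomially many locked rows, so for large enough $C$ we have $\Pr[\mathsf{Good}]=1-o(1)$.

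*Step 3: bounding the correlation.* In each block, apply Lemma 4 to $\hat w^j$, breaking ties by a fixed rule. This gives valid strings $z^j_s$ and weights $\nu^j_s$. If the hypotheses fail, take the empty list. Pad each list to length $M$ with the default string, at weight 0. Each $z^j_s$ is now a valid string determined by $y$ and $\Gamma$.

Condition on all the randomness of the table except $x^j$, and suppose $\|\eta\|_\infty\le\lambda$. Changing one symbol of $x^j$ changes one symbol row by at most 1 per entry. It also changes each coordinate of each $A^*_{J,a}$ in that block by at most $\theta\lambda=u$, so it changes the open row by at most 1 per entry. Nothing else changes.

Hence $z^j_s$ is $(2\epsilon',2e^{2\epsilon'}\delta)$-DP as a function of $x^j$. For large enough $C$, Lemma 3 applies under this conditioning. Since $\mathsf{Good}$ implies $\|\eta\|_\infty\le\lambda$,
$$\mathbf E\Bigl[\mathbf 1_{\mathsf{Good}}\sum_{j,s}U(x^j,z^j_s)^2\Bigr]=O(N/K^2).\tag{7}$$

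We next bound the weights on $\mathsf{Good}$. Let $\chi^j_s\in\{\pm1/\sqrt L\}^L$ be the normalized codeword of $z^j_s$. By (5) and Lemma 4, $\sum_s\nu^j_s\chi^j_s$ is within $O(\tau)$, in $L_2$ norm, of the vector $(b[\gamma_h])_h$ of block $j$.

The fewer than $M$ distinct codewords have pairwise inner products at most $1/(2M)$ in absolute value. Their Gram matrix therefore has least eigenvalue at least $1/2$. It follows that
$$\sum_{j,s}(\nu^j_s)^2\le4\|b\|_2^2+O(N\tau^2)=O(1),\tag{8}$$
because $\sqrt N\tau=O(I\lambda/\Lambda)=O(K^{-3})$.

Finally, (2), (3), (5) and Lemma 4 show that on $\mathsf{Good}$,
$$\frac{\langle y,\eta\rangle}{n}\le\theta\sum_{j,s}\nu^j_s\,U(x^j,z^j_s)+O(\theta NK^2\tau)+\frac{\lambda}{\sqrt n}.$$
By (7), (8) and Cauchy–Schwarz, the first term contributes $O(\theta\sqrt N/K)=O(K^{-1/2})$ in expectation. The second is $O(K^{5/2}\sqrt N\tau)=O(K^{-1/2})$, and the third is $o(1)$. The complement of $\mathsf{Good}$ contributes at most $(1-\Pr[\mathsf{Good}])^{1/2}=o(1)$, again by Cauchy–Schwarz. ∎

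We can now prove item 2. Given $F$, let $y=\mathsf{clip}(F(D))$. This preserves privacy and does not increase the error.

For a standard Gaussian $X$ we have $\mathbf E[X\,\mathsf{clip}(X)]=\Pr[|X|\le1]>0.68$. By Lemma 6,
$$\mathbf E\langle\mathsf{clip}(\eta)-y,\ \eta\rangle\ge(0.68-o(1))\,n.$$
Cauchy–Schwarz gives $\mathbf E\|\mathsf{clip}(\eta)-y\|_2^2\ge(0.46-o(1))n$. Each coordinate of this difference is at most 2 in absolute value, so $\mathbf E\|\mathsf{clip}(\eta)-y\|_1\ge(0.23-o(1))n$.

By Lemma 5, $\mathbf E\|y-q_k(D)\|_1\ge n/5$ under the hard distribution. The same bound therefore holds on some table. This completes the proof of Theorem 1. ∎

**The case of entrywise adjacency.** In [10], two databases from a set $\mathcal D$ are adjacent if they differ in one entry. Our separation holds in that formulation for a suitable $\mathcal D$.

**Corollary 1** *Under Assumption 1, the conclusions of Theorem 1 hold for an efficiently recognizable set $\mathcal D_k$ of databases, where privacy is required between members of $\mathcal D_k$ that differ in one entry.*

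*Proof.* Apply Theorem 1 with parameters $\epsilon/2$ and $2\epsilon'$. Let $\mathcal D_k$ consist of the two-entry databases $(D,D')$ whose entries are equal or adjacent tables. Apply the query and the mechanism to the first entry. Changing one entry moves $D$ by at most two adjacent steps, which gives item 1.

For adjacent tables, $(D,D),(D,D'),(D',D')$ is a path in $\mathcal D_k$. So an $(\epsilon',\delta)$-DP mechanism $F$ on $\mathcal D_k$ yields the $(2\epsilon',2e^{2\epsilon'}\delta)$-DP mechanism $D\mapsto F(D,D)$. Item 2 follows after increasing $C$ by 1. ∎

## A Proof of Lemma 4

For $0\le m\le M$ set $\tau_m=100^{M-m}\tau$. Choose the largest $m\le M$ for which some view $J_0$ of size at most $3m$ has at least $m$ patterns of absolute weight greater than $\tau_m$. The value $m=0$ qualifies, and the hypothesis excludes $m=M$.

Let $a_1,\dots,a_m$ be such assignments to $J_0$, and put $\nu_s=w(J_0,a_s)$. Write $\kappa=\tau_{m+1}$, so that $\tau\le\kappa$ and $|\nu_s|>100\kappa$. Call an assignment *large* if its weight exceeds $\kappa$ in absolute value.

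Let $|J|\le3$. By the maximality of $m$, the view $J_0\cup J$ has at most $m$ large assignments. Each $a_s$ has at most 8 extensions to this view, and their weights sum to within $\tau$ of $\nu_s$. So at least one extension is large. It follows that each $a_s$ has exactly one large extension $a_s^J$, and that no other assignment is large. Moreover,
$$|w(J_0\cup J,a^J_s)-\nu_s|\le7\kappa+\tau\le8\kappa.\tag{9}$$

Define a full assignment by $\omega_s(h)=a_s^{\{h\}}(h)$. For $h\in J$, consider the restriction of $a^J_s$ to $J_0\cup\{h\}$. By (9) and the bound on defects, its absolute weight is at least
$$|\nu_s|-8\kappa-7\kappa-\tau>\kappa.$$
It is therefore the large extension $a_s^{\{h\}}$. Thus $a^J_s$ is the restriction of $\omega_s$ to $J_0\cup J$.

Now let $J$ be the set of variables of a clause. Since $a_s^J$ has nonzero weight, it is a pattern, so $\omega_s$ satisfies the clause. Hence $\omega_s=\omega(z_s)$ for a valid string $z_s$. These strings are distinct, because the $\omega_s$ differ on $J_0$.

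Finally, let $|J|\le3$ and $a\in\{0,1\}^J$. The weight $w(J,a)$ is within $\tau$ of the total weight of the extensions of $a$ to $J_0\cup J$. The large extensions are exactly the $a_s^J$ with $\omega_s|_J=a$, and there are at most $2^{3M}$ others. By (9),
$$\Bigl|w(J,a)-\sum_{s:\ \omega_s|_J=a}\nu_s\Bigr|\le\tau+8M\kappa+2^{3M}\kappa=O(\tau),$$
since $M$ is constant. ∎
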